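# A Short Proof of Catalyst Acceleration by Moving the Proximal Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Lin, Mairal and Harchaoui for Catalyst, an inexact accelerated proximal point method. The proof rests on one observation: the square root of the optimality gap of a proximal sub-problem is a Lipschitz function of the proximal center. Moving the center to a suitable comparison point makes the errors telescope. The algorithm and the stopping criteria are unchanged, and convex and strongly convex objectives are treated together. The factor 3 in front of the accumulated errors becomes 1, which is optimal. The same observation controls the warm starts and gives the global complexity without a bounded level set assumption.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is proper, lower semicontinuous and $\mu$-strongly convex for some $\mu\ge0$. That is, for $t\in(0,1)$,

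$$f((1-t)x+tz)\le(1-t)f(x)+tf(z)-\frac\mu2t(1-t)\|x-z\|^2. \tag{1}$$

We fix a minimizer $x^*$ and write $f^*=f(x^*)$. In applications, $f$ is usually a smooth loss plus a convex penalty, but this structure will matter only for the cost of the inner loop.

Catalyst (Lin et al., 2015, 2018) speeds up a linearly convergent method by running it on regularized sub-problems and extrapolating the approximate solutions. Its main guarantee, Theorem 3 of Lin et al. (2018), bounds the effect of absolute errors in these sub-problems. Their Theorem 7 does the same for relative errors. We prove both from first principles, the former with a better constant, and then derive the global complexity.

Section 2 contains the Lipschitz property, Section 3 recalls the algorithm, and Section 4 analyzes it. The complete proof of the main theorem consists of Lemma 1, Lemma 3 and the two displays (9) and (10).

### 1.1 Related Work

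The accelerated proximal point method is due to Güler (1992). Errors measured in function value were studied by Salzo and Villa (2012) and, for proximal gradient methods, by Schmidt et al. (2011). Lin et al. (2015) analyzed Catalyst with estimate sequences.

The simplest earlier proof we know of the theorems considered here is that of Lin et al. (2018). It establishes an approximate descent inequality with a free parameter, by two cases, and inserts it into a Lyapunov function built from two auxiliary sequences. After the parameter is optimized, the error term still contains an unknown distance at the *new* iterate. The resulting implicit recursion is solved by a Gronwall-type lemma adapted from Schmidt et al. (2011). Kulunchakov and Mairal (2019) extend that analysis to stochastic problems, with the outer rate $1-\sqrt q/2$ in place of $1-\sqrt q$ for inexact sub-problems.

Direct potential arguments are known for neighboring algorithms. Some use an approximate subgradient in the momentum update (Monteiro and Svaiter, 2013; d'Aspremont et al., 2021; Barré et al., 2021), and another uses an unbiased estimate of the proximal point (Carmon et al., 2022). Villa et al. (2013) impose a stronger error criterion. These results do not cover Catalyst under its original criteria.

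We borrow two ingredients. The comparison point $z_k$ and the general shape of the potential below are standard (Beck and Teboulle, 2009; Lin et al., 2018). Also, a version of Lemma 1 that loses a factor 2 appears in the *inner-loop* analysis of Lin et al. (2015, Appendix B). Our contribution is to notice that its sharp form proves the *outer-loop* theorem.

### 1.2 Overview of the Proof

**Moving the center.** The iterate $x_k$ nearly solves the sub-problem centered at $y_{k-1}$. Our potential is its value in the sub-problem centered at $z_{k-1}$, minus $f^*$. Lemma 1 passes from one center to the other at a cost proportional to $\|y_{k-1}-z_{k-1}\|$.

**An explicit recursion.** This distance is determined before $x_k$ is computed. The recursion is therefore explicit and can simply be summed. No free parameter, case distinction or lemma on sequences is needed.

## 2. The Moreau Envelope and the Optimality Gap

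Fix $\kappa>0$ and set

$$q=\frac{\mu}{\kappa+\mu},\qquad \ell=\frac{\kappa}{\sqrt{2(\kappa+\mu)}},\qquad\text{so that}\quad \ell^2=(1-q)\frac\kappa2 .$$

The sub-problem with center $y$ is the minimization of

$$h_y(x)=f(x)+\frac\kappa2\|x-y\|^2 .$$

Its minimizer is the proximal point $p(y)$, and its minimum is the Moreau envelope $F(y)\le f(y)$. The optimality gap of a point $x\in\operatorname{dom}f$ is $\Delta(x,y)=h_y(x)-F(y)$. Since $h_y$ is $(\kappa+\mu)$-strongly convex,

$$\frac{\kappa+\mu}2\|x-p(y)\|^2\le\Delta(x,y). \tag{2}$$

**Lemma 1 (Moving the center).** *For all $x\in\operatorname{dom}f$ and $y,z\in\mathbb R^n$,*

$$\sqrt{\Delta(x,z)}\le\sqrt{\Delta(x,y)}+\ell\|y-z\| .$$

*Proof.* Let $u=p(z)$, $a=\sqrt{\Delta(x,y)}$, $b=\sqrt{\Delta(u,y)}$ and $d=\ell\|y-z\|$. By (2) and the triangle inequality through $p(y)$, we have $\kappa\|x-u\|\le2\ell(a+b)$. The function $h_z-h_y$ is affine with gradient $\kappa(y-z)$, so

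$$\begin{aligned}\Delta(x,z)=h_z(x)-h_z(u)&=a^2-b^2+\kappa\langle y-z,x-u\rangle\\&\le a^2-b^2+2d(a+b)=(a+d)^2-(b-d)^2.\qquad\blacksquare\end{aligned}$$

The lemma is an instance of a classical principle: a nonnegative function with Lipschitz gradient, here $\Delta(x,\cdot)$, has a Lipschitz square root.

## 3. The Catalyst Algorithm

Everything in this section is due to Lin et al. (2018).

> **Algorithm 1 (Catalyst).** Start from $y_0=x_0\in\operatorname{dom}f$, with $\alpha_0=\sqrt q$ if $\mu>0$ and $\alpha_0=1$ if $\mu=0$. For $k\ge1$:
>
> 1. Obtain an approximate minimizer $x_k$ of $h_{y_{k-1}}$ from a method $\mathcal M$.
> 2. Let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2+q\alpha_k$.
> 3. Set $y_k=x_k+\dfrac{\alpha_{k-1}(1-\alpha_{k-1})}{\alpha_{k-1}^2+\alpha_k}(x_k-x_{k-1})$.

**Stopping criteria.** Step 1 ends when the chosen criterion, absolute or relative, is met:

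$$\Delta(x_k,y_{k-1})\le\varepsilon_k, \tag{C1}$$

$$\Delta(x_k,y_{k-1})\le\delta_k\frac\kappa2\|x_k-y_{k-1}\|^2,\qquad\delta_k\in(0,1). \tag{C2}$$

**Requirement on the inner method.** In Sections 4.2 and 4.3 only, we assume that $f=f_0+\psi$, where $f_0$ is convex with $L$-Lipschitz gradient and $\psi$ is convex. There we also assume that the iterates $u_t$ of $\mathcal M$ on any sub-problem satisfy

$$\mathbb E\,\Delta(u_t,y)\le C_{\mathcal M}(1-\tau_{\mathcal M})^t\Delta(u_0,y),\qquad\tau_{\mathcal M}\in(0,1). \tag{3}$$

The expectation is conditional on earlier sub-problems, and is dropped if $\mathcal M$ is deterministic.

**Warm starts.** For the sub-problem centered at $y_k$, put $y_{-1}=y_0$ and

$$v=x_k+(1-q)(y_k-y_{k-1})\ \text{ under (C1)},\qquad v=y_k\ \text{ under (C2)}.$$

If $\psi=0$, then $u_0=v$. Otherwise, $u_0$ is obtained from $v$ by one proximal gradient step on $h_{y_k}$, with step size $1/(L+\kappa)$.

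## 4. Convergence and Complexity Analysis

We treat the outer loop first, then the inner loop, and finally combine the two. Throughout, $G=f(x_0)-f^*$, $D=\|x_0-x^*\|$, and

$$A_k=\prod_{j=1}^k(1-\alpha_j),\qquad\gamma_0=(\kappa+\mu)\alpha_0(\alpha_0-q),\qquad\Lambda=(1-\alpha_0)G+\frac{\gamma_0}2D^2,$$

with $A_0=1$.

### 4.1 Analysis of the Outer Loop

#### 4.1.1 Criterion (C1)

**Theorem 2 (Outer loop with absolute errors).** *If (C1) holds at every iteration, then for all $k\ge1$,*

$$f(x_k)-f^*\le B_k:=A_{k-1}\left(\sqrt\Lambda+\sum_{j=1}^k\sqrt{\frac{\varepsilon_j}{A_{j-1}}}\right)^2 .$$

Theorem 3 of Lin et al. (2018) is this statement with the sum multiplied by 3.

We first record what the extrapolation step achieves, however the $x_k\in\operatorname{dom}f$ are chosen. For a weight $w\in[0,\kappa+\mu]$, define

$$\begin{aligned}z_k&=\alpha_kx^*+(1-\alpha_k)x_k,\\E_k&=f(x_k)-f^*+\frac w2\|z_{k-1}-x_k\|^2,\\S_k&=f(z_k)-f^*+(1-q)\frac w2\|z_k-y_k\|^2.\end{aligned} \tag{4}$$

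We will take $w=\kappa$ for (C1) and $w=\kappa+\mu$ for (C2).

**Lemma 3 (Extrapolation).** *We have $S_0\le\Lambda$, and $S_k\le(1-\alpha_k)E_k$ for $k\ge1$.*

*Proof.* By (1),

$$f(z_k)-f^*\le(1-\alpha_k)\Big(f(x_k)-f^*-\frac{\mu\alpha_k}2\|x^*-x_k\|^2\Big). \tag{5}$$

For $k=0$, the quadratic term of $S_0$ is at most $\frac\kappa2\alpha_0^2D^2$. Since $\kappa\alpha_0^2-\mu\alpha_0(1-\alpha_0)=\gamma_0$, we get $S_0\le\Lambda$.

For $k\ge1$, write $a=\alpha_{k-1}$, $\alpha=\alpha_k$ and $s=a^2+\alpha$. Step 2 of the algorithm says that

$$\alpha s=a^2+q\alpha,\qquad\text{or equivalently}\qquad(1-\alpha)s=(1-q)\alpha. \tag{6}$$

By Step 3 and (6),

$$\begin{aligned}s(z_k-y_k)&=(a^2+q\alpha)(x^*-x_k)+a(1-a)(x_{k-1}-x_k)\\&=a(z_{k-1}-x_k)+q\alpha(x^*-x_k).\end{aligned} \tag{7}$$

The Cauchy–Schwarz inequality gives

$$s^2\|z_k-y_k\|^2\le(a^2+q\alpha)\big(\|z_{k-1}-x_k\|^2+q\alpha\|x^*-x_k\|^2\big),$$

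which by (6) is

$$(1-q)\|z_k-y_k\|^2\le(1-\alpha)\big(\|z_{k-1}-x_k\|^2+q\alpha\|x^*-x_k\|^2\big). \tag{8}$$

Add $w/2$ times (8) to (5) and use $wq\le\mu$. $\blacksquare$

*Proof of Theorem 2.* Take $w=\kappa$, and write $y=y_{k-1}$, $z=z_{k-1}$. Then $E_k=h_z(x_k)-f^*$ and $S_{k-1}=f(z)-f^*+\ell^2\|y-z\|^2$. By Lemma 1 and (C1),

$$\begin{aligned}E_k=F(z)-f^*+\Delta(x_k,z)&\le f(z)-f^*+\big(\ell\|y-z\|+\sqrt{\varepsilon_k}\big)^2\\&\le\big(\sqrt{S_{k-1}}+\sqrt{\varepsilon_k}\big)^2,\end{aligned} \tag{9}$$

where the last step uses $\ell\|y-z\|\le\sqrt{S_{k-1}}$. With Lemma 3, this gives

$$\sqrt{\frac{S_k}{A_k}}\le\sqrt{\frac{E_k}{A_{k-1}}}\le\sqrt{\frac{S_{k-1}}{A_{k-1}}}+\sqrt{\frac{\varepsilon_k}{A_{k-1}}}. \tag{10}$$

Summing from $S_0\le\Lambda$ yields $f(x_k)-f^*\le E_k\le B_k$. $\blacksquare$

**Remark 4 (The constant is optimal).** Take $f(x)=Mx^2/2$ on $\mathbb R$ with $M>\mu$, and let $x_0=0$ and $\varepsilon_1=\dots=\varepsilon_{k-1}=0$. Then $B_k=\varepsilon_k$. The point $x_k=\sqrt{2\varepsilon_k/(M+\kappa)}$ satisfies (C1), and $f(x_k)=M\varepsilon_k/(M+\kappa)$. Letting $M\to\infty$ shows that the coefficient 1 of the sum cannot be lowered, for any $k$, $\kappa$ or $\mu$.

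The rates in Propositions 5 and 6 of Lin et al. (2018) follow by summing a series, which is done in Appendix A.

**Proposition 5 (Rates under (C1)).** *We have $f(x_k)-f^*\le B_k\le\bar B_k$ in each of the following cases.*

- *If $\mu>0$ and $\varepsilon_k=\frac29G(1-\rho)^k$ with $0<\rho<\sqrt q$, take*
$$\bar B_k=\frac{8G(1-\rho)^{k+1}}{(\sqrt q-\rho)^2}.$$
- *If $\mu=0$ and $\varepsilon_k=\frac29G(k+1)^{-4-\gamma}$ with $\gamma>0$, take*
$$\bar B_k=\frac{8\Gamma}{(k+1)^2},\qquad\Gamma=\frac\kappa2D^2+\frac{4G}{\gamma^2}.$$

#### 4.1.2 Criterion (C2)

The next result is Theorem 7 of Lin et al. (2018). Besides Lemma 3, it needs only one case of their approximate descent inequality, which we obtain by testing (C2) at a single point.

**Theorem 6 (Outer loop with relative errors).** *If (C2) holds at every iteration, then for all $k\ge1$,*

$$f(x_k)-f^*\le\frac{A_{k-1}\,\Lambda}{\prod_{j=1}^k(1-\delta_j)} .$$

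*Proof.* Take $w=\kappa+\mu$, and write $x=x_k$, $y=y_{k-1}$, $z=z_{k-1}$, $\delta=\delta_k$. Then $S_{k-1}=h_y(z)-f^*$. By (C2) and strong convexity,

$$\begin{aligned}h_y(x)-\delta\frac\kappa2\|x-y\|^2&\le h_y\big((1-\delta)x+\delta z\big)\\&\le(1-\delta)h_y(x)+\delta h_y(z)-\delta(1-\delta)\frac w2\|x-z\|^2 .\end{aligned}$$

After rearranging and dividing by $\delta$, this reads $f(x)+(1-\delta)\frac w2\|x-z\|^2\le h_y(z)$. Since $f(x)\ge f^*$, we obtain $(1-\delta_k)E_k\le S_{k-1}$. Applying this inequality and Lemma 3 alternately proves the claim. $\blacksquare$

**Proposition 7 (Rates under (C2)).**

- *If $\mu>0$ and $\delta_k=\sqrt q/(2-\sqrt q)$, then $f(x_k)-f^*\le2G(1-\sqrt q/2)^k$.*
- *If $\mu=0$ and $\delta_k=(k+1)^{-2}$, then $f(x_k)-f^*\le4\kappa D^2/(k+1)^2$.*

These are Propositions 8 and 9 of Lin et al. (2018). The computation is again in Appendix A.

### 4.2 Analysis of the Warm Starts

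Under either criterion, the initial point for the center $y=y_k$ satisfies

$$\Delta(u_0,y)\le\frac{L+\kappa}2\|v-p(y)\|^2. \tag{11}$$

If $\psi=0$, this is the smoothness of $h_y$ at its minimizer. Otherwise, $u_0$ minimizes the model $m$ obtained by linearizing the smooth part of $h_y$ at $v$ and adding $\frac{L+\kappa}2\|\cdot-v\|^2$. Smoothness and convexity give $h_y\le m\le h_y+\frac{L+\kappa}2\|\cdot-v\|^2$. Hence (11) follows from $h_y(u_0)\le m(u_0)\le m(p(y))$.

#### 4.2.1 Criterion (C1)

Here Lemma 1 serves a second time. Let $\chi=(L+\kappa)/(\kappa+\mu)$.

**Proposition 8 (Warm start under (C1)).** *In both cases of Proposition 5, $\Delta(u_0,y_k)\le64\chi\bar B_k$ for all $k\ge0$.*

*Proof.* Let $c=\sqrt{(\kappa+\mu)/2}$. By (11), it suffices to show that $c\|v-p(y_k)\|\le8\sqrt{\bar B_k}$.

For $k=0$ we have $v=x_0$. If $\mu>0$, then (2) gives $c^2\|x_0-p(x_0)\|^2\le G\le\bar B_0$. If $\mu=0$, then $c^2\|x_0-p(x_0)\|^2\le F(x_0)-f^*\le\kappa D^2/2\le\bar B_0$.

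Now let $k\ge1$. Since $c(1-q)=\ell$, inequality (2) and Lemma 1 give

$$c\|v-p(y_k)\|\le\sqrt{\Delta(x_k,y_k)}+\ell\|y_k-y_{k-1}\|\le\sqrt{\varepsilon_k}+2\ell\|y_k-y_{k-1}\|. \tag{12}$$

With $w=\kappa$, the proof of Theorem 2 shows that

$$\sqrt{S_k}\le\sqrt{E_k}\le\sqrt{S_{k-1}}+\sqrt{\varepsilon_k}\le\sqrt{B_k}.$$

The triangle inequality along $y_{k-1},z_{k-1},x_k,z_k,y_k$ and the definitions (4) give

$$\ell\|y_k-y_{k-1}\|\le\sqrt{S_{k-1}}+\sqrt{E_k}+\ell\alpha_k\|x_k-x^*\|+\sqrt{S_k}.$$

We claim that the third term is also at most $\sqrt{B_k}$. If $\mu>0$, this follows from $\alpha_k=\sqrt q$, $\ell^2q\le\mu/2$ and $\frac\mu2\|x_k-x^*\|^2\le f(x_k)-f^*$.

If $\mu=0$, then $A_{k-1}=\alpha_{k-1}^2$, so $R_k=\sqrt{B_k}/\alpha_{k-1}$ is nondecreasing. Passing through $z_{k-1}$ gives

$$\ell\|x_k-x^*\|\le\alpha_{k-1}R_k+(1-\alpha_{k-1})\ell\|x_{k-1}-x^*\| .$$

As $\alpha_0=1$, induction yields $\ell\|x_k-x^*\|\le R_k$. The claim follows from $\alpha_k\le\alpha_{k-1}$.

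The right side of (12) is therefore at most $\sqrt{\varepsilon_k}+2\sqrt{S_{k-1}}+6\sqrt{B_k}\le8\sqrt{B_k}$. $\blacksquare$

#### 4.2.2 Criterion (C2)

For this criterion we keep the argument of Lin et al. (2018), which is already short.

**Proposition 9 (Warm start under (C2)).** *Let $y=y_k$ and $\delta=\delta_{k+1}$. A point $x$ satisfies (C2) for this sub-problem as soon as*

$$\Delta(x,y)\le\frac{\delta\kappa}{4(L+\kappa)}\Delta(u_0,y).$$

*Proof.* By (11), $\Delta(x,y)\le\frac{\delta\kappa}8\|y-p(y)\|^2$. Then (2) gives $\|x-p(y)\|\le\frac12\|y-p(y)\|$, so $\|y-p(y)\|\le2\|x-y\|$. Substituting this into the first inequality gives (C2). $\blacksquare$

### 4.3 Global Complexity

**Proposition 10 (Global complexity).** *Let $0<\varepsilon<G$, choose the tolerances as in Proposition 5 or 7, and define $K$ and $r$ by the table below. Then $f(x_K)-f^*\le\varepsilon$. If $\mathcal M$ is deterministic, it performs at most*

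$$K\left\lceil\frac{\log_+(C_{\mathcal M}\,r)}{\tau_{\mathcal M}}\right\rceil$$

*iterations in total, where $\log_+=\max(\log,0)$. If $\mathcal M$ is randomized, the same bound holds in expectation after adding $K/\tau_{\mathcal M}$.*

| Case | Outer iterations $K$ | Gap reduction $r$ |
|---|---|---|
| (C1), $\mu>0$ | $\left\lceil\frac1\rho\log\frac{8G}{(\sqrt q-\rho)^2\varepsilon}\right\rceil$ | $\frac{2304\,\chi}{(\sqrt q-\rho)^2}$ |
| (C2), $\mu>0$ | $\left\lceil\frac2{\sqrt q}\log\frac{2G}\varepsilon\right\rceil$ | $\frac{4(L+\kappa)}\kappa\cdot\frac{2-\sqrt q}{\sqrt q}$ |
| (C1), $\mu=0$ | $\left\lceil\sqrt{8\Gamma/\varepsilon}\right\rceil$ | $9216\,\chi\frac\Gamma G(K+1)^{2+\gamma}$ |
| (C2), $\mu=0$ | $\left\lceil\sqrt{4\kappa D^2/\varepsilon}\right\rceil$ | $\frac{4(L+\kappa)}\kappa(K+1)^2$ |

*Proof.* The values of $K$ come from Propositions 5 and 7. For $0\le k<K$, the number $r$ bounds $64\chi\bar B_k/\varepsilon_{k+1}$ under (C1) and $4(L+\kappa)/(\kappa\delta_{k+1})$ under (C2). By Propositions 8 and 9, each sub-problem is finished once its initial gap has been divided by $r$.

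Let $t_0$ be the ceiling in the statement. For deterministic $\mathcal M$, inequality (3) shows that $t_0$ iterations suffice. For randomized $\mathcal M$, let $T$ be the number of iterations spent on one sub-problem. A zero initial gap gives $T=0$. Otherwise, Markov's inequality gives

$$\mathbb P(T>t)\le C_{\mathcal M}r(1-\tau_{\mathcal M})^t\le(1-\tau_{\mathcal M})^{t-t_0}\qquad(t\ge t_0),$$

and so $\mathbb ET\le t_0+1/\tau_{\mathcal M}$. $\blacksquare$

With $\rho=0.9\sqrt q$, and with $\gamma$ and the initial data fixed, we recover the complexities of Propositions 17 and 18 of Lin et al. (2018):

$$\tilde O\left(\frac1{\tau_{\mathcal M}\sqrt q}\log\frac1\varepsilon\right)\quad\text{if }\mu>0,\qquad\tilde O\left(\frac1{\tau_{\mathcal M}}\sqrt{\frac\kappa\varepsilon}\log\frac1\varepsilon\right)\quad\text{if }\mu=0 .$$

Their assumption of bounded level sets, made for (C1) with $\mu=0$, is not needed. Dual methods such as MISO and SDCA satisfy a variant of (3) and have their own warm starts, which we do not revisit. Theorems 2 and 6 apply to them unchanged.

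## 5. Conclusion

The main theorem on Catalyst follows from two facts. An inexact proximal step adds at most $\sqrt{\varepsilon_k}$ to the square root of the potential, and extrapolation contracts the potential by the factor $1-\alpha_k$. The first fact comes from moving the proximal center, and the second from the Cauchy–Schwarz inequality. Moving the center also bounds the initial gap of the next sub-problem, so one lemma serves both loops.

## Appendix A. Proofs of Propositions 5 and 7

**Strongly convex case.** Here $\alpha_k=\sqrt q$ for all $k$, so $A_k=(1-\sqrt q)^k$ and $\gamma_0=\mu(1-\sqrt q)$. Since $\mu D^2/2\le G$, we have $\Lambda\le2(1-\sqrt q)G$.

Under (C1), put $a=\sqrt{1-\rho}$ and $b=\sqrt{1-\sqrt q}$. Then

$$\sqrt{B_k}\le\sqrt{2G}\sum_{j=0}^ka^jb^{k-j}\le\sqrt{2G}\,\frac{a^{k+1}}{a-b},\qquad a-b=\frac{\sqrt q-\rho}{a+b}\ge\frac{\sqrt q-\rho}2,$$

which gives $B_k\le\bar B_k$. Under (C2), apply Theorem 6 with $(1-\sqrt q)/(1-\delta_j)=1-\sqrt q/2$.

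**Convex case.** Here $\Lambda=\kappa D^2/2$ and $A_k=\alpha_k^2$. The numbers $t_k=1/\alpha_k\ge1$ satisfy $t_0=1$ and $t_{k-1}^2=t_k^2-t_k$. Hence $t_k-1\le t_{k-1}\le t_k-\frac12$, and

$$\frac1k\le\sqrt{A_{k-1}}\le\frac2{k+1}.$$

Under (C1), it follows that

$$\sum_{j=1}^k\sqrt{\frac{\varepsilon_j}{A_{j-1}}}\le\sqrt G\sum_{j\ge1}(j+1)^{-1-\gamma/2}\le\frac{2\sqrt G}\gamma,$$

and $(a+b)^2\le2a^2+2b^2$ gives $B_k\le\bar B_k$. Under (C2), apply Theorem 6 with $\prod_{j=1}^k(1-\delta_j)=\frac{k+2}{2(k+1)}\ge\frac12$. $\blacksquare$

## References

- M. Barré, A. Taylor and F. Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536, 2021.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.
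- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. arXiv:2206.08627, 2022.
- A. d'Aspremont, D. Scieur and A. Taylor. Acceleration methods. arXiv:2101.09545, 2021.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4):649–664, 1992.
- A. Kulunchakov and J. Mairal. A generic acceleration framework for stochastic composite optimization. *NeurIPS*, 2019.
- H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015. arXiv:1506.02186.
- H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18(212):1–54, 2018.
- R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.
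- S. Salzo and S. Villa. Inexact and accelerated proximal point algorithms. *Journal of Convex Analysis*, 19(4):1167–1192, 2012.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
- S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM Journal on Optimization*, 23(3):1607–1633, 2013.
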